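\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Target Tracking with Arbitrarily Placed Cameras:\\ A 2-Approximation for Every Metric Error Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

One camera does not reveal how far away a target is, so a tracking system has to devote two cameras to each target it follows. If the two view the target along nearly the same line, a small error in measurement becomes a large error in position. When a camera can serve only one target, the targets compete for the useful pairs. Isler et al.~\cite{ikst05} called the resulting allocation problem \textit{Focus of Attention} (FoA). We use the word camera for any kind of sensor.

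For unrestricted error functions the problem is hard to approximate. The algorithms known to us that come with a guarantee on the total or the largest error all assume that the cameras lie on a line or a circle \cite{ikst05,gmsvw08,gkkv09,gpsw16}. On a line, the median splits the cameras into a left half and a right half, and some optimal solution gives every target one camera from each half. For cameras scattered in the plane or in space, there is no such split to start from. We show that the factor $2$ first obtained on the line needs nothing beyond the triangle inequality.

Let $\theta \in [0,\pi]$ be the \textit{tracking angle} that cameras $c$ and $c'$ subtend at a target $t$. Three measures of error appear in the work just cited. Each has the form $1/d_t(c,c')$, where $d_t$ is a pseudometric on the cameras, in any dimension and for any placement. We call such a measure \textit{metric}.
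\begin{enumerate}
\item \textit{Aspect ratio.} For stereo cameras the error is the depth $Z_t$ of the target divided by the baseline $|cc'|$. Here $d_t(c,c')=|cc'|/Z_t$.
\item \textit{Angle.} Here $d_t(c,c')=\theta$, the spherical distance between the two directions. Minimizing the largest error is the same as maximizing the smallest tracking angle.
\item \textit{Sine.} For range sensors the error is $1/\sin\theta$, so $d_t(c,c')=\sin\theta$. This is a pseudometric because the angle $\min\{\theta,\pi-\theta\}$ between two lines is one, and the sine is increasing and concave on $[0,\pi/2]$.
\end{enumerate}
The following problem contains all three. It also allows a camera to be unable to see a target, for instance because of an obstacle.

\medskip
\noindent INPUT: A set $T$ of $n$ targets, a set $C$ of $m\ge 2n$ cameras, and for each target $t$ a set $C_t\subseteq C$ of cameras that see $t$, with a pseudometric $d_t$ on $C_t$.\\
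FEASIBLE SOLUTION: Pairwise disjoint camera pairs $P_t\subseteq C_t$, one for each target.\\
MEASURE: The error $1/d_t(P_t)$ of each target, where $d_t(P_t)$ is the distance between its cameras.\\
GOAL: Minimize the sum of the errors (MINSUMOFERRORS) or the largest (MINMAXERROR).

\medskip
The pseudometrics of different targets need not be related. We use the name MINSUMOFRATIOS for the special case of MINSUMOFERRORS in which $m=2n$, every camera sees every target, and $d_t=d/Z_t$ for a single metric $d$ on $C$.

\paragraph{Related Work.}
For cameras on a line, Isler et al.~\cite{ikst05} gave $2$-approximations for the sum and the maximum of the aspect ratios. They also gave a $1.42$-approximation for the sine measure when the sensors are equally spaced on a circle around the targets. For general placements they changed the objective, and maximized the number of targets whose error is below a given bound. Gfeller et al.~\cite{gmsvw08} gave $2$-approximations for maximizing the sum and the minimum of the tracking angles, for collinear cameras and acute angles.

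Our starting point is the paper of Gibson, Kanade, Krohn and Varadarajan~\cite{gkkv09}. For collinear cameras they obtained quasi-polynomial time approximation schemes for MINSUMOFRATIOS and for maximizing the sum of acute tracking angles. Goossens, Polyakovskiy, Spieksma and Woeginger~\cite{gpsw16} then showed that collinear MINSUMOFRATIOS is strongly NP-hard and has a polynomial time approximation scheme (PTAS).

Maximizing a sum of qualities is a weighted set packing problem, and Zhou and Tokekar~\cite{zt17} show that the greedy algorithm achieves one third of the optimum for any placement. A guarantee of this kind gives no bound on the total or the largest error, because it allows some targets to be left with useless pairs. Outside tracking, the triangle inequality yields a tight factor $2$ for the maximum scatter traveling salesperson problem~\cite{acmsy99}. That problem has one metric and one threshold, whereas ours has one of each for every target.

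\paragraph{Our Contribution and Techniques.}
Our main result, Theorem~\ref{thm:main}, is a deterministic polynomial time $2$-approximation for MINSUMOFERRORS and for MINMAXERROR, for arbitrary pseudometrics $d_t$ and arbitrary sets $C_t$. As far as we know, no constant factor was known for arbitrary placements in the plane under any of the three measures. For MINMAXERROR the factor is optimal unless P${}={}$NP. This is so for each of the three measures in the plane, provided that obstacles are allowed (Theorem~\ref{thm:hard}).

The algorithm rounds the natural linear program iteratively, in the tradition of \cite{lst90,lrs11}. At a vertex of this program some target is divided between at most two camera pairs. We show that the cameras of any two pairs can be split into two sides, so that every way of choosing one camera from each side loses at most a factor $2$. From then on the target makes two independent requests for one camera each. This change leaves the load on every camera as it was, so no constraint is ever violated or dropped. Thus each target gets its own split into left and right, and the linear program tells us what the split should be.

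Our second result is a randomized PTAS for MINSUMOFRATIOS in an arbitrary metric space (Theorem~\ref{thm:ptas}). It removes the collinearity assumption from the schemes of \cite{gkkv09,gpsw16}, and it needs no bound on the dimension. The assumption that every camera sees every target is necessary: with obstacles there is no PTAS unless P${}={}$NP (Theorem~\ref{thm:hard}).

Finally, we consider the standard error $|tc|\,|tc'|/\sin\theta$ of two bearing sensors, which is not a metric measure. Even for collinear sensors without obstacles, it is NP-hard to approximate within $2^{n^\kappa}$ for every constant $\kappa$ (Theorem~\ref{thm:bearing}). The hard instances have distances of exponentially different sizes.

We do not determine the best factor for MINSUMOFERRORS. We also leave open whether the factor $2$ can be improved for the angle and sine measures in the plane when there are no obstacles.

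\paragraph{Organization of the paper.}
Section~\ref{sec:prelims} fixes notation and records two known tools. Section~\ref{sec:main} contains the $2$-approximation, Section~\ref{sec:ratios} the approximation scheme, and Section~\ref{sec:hard} the lower bounds. The appendix proves the structural lemma used in Section~\ref{sec:ratios}.

\section{Preliminaries and Notation}
\label{sec:prelims}

A \textit{pair} is a set of two distinct cameras. For $e=\{c,c'\}$ we write $d_t(e)$ for $d_t(c,c')$. When speaking of approximation factors, we assume that some feasible solution has all errors finite, and we denote the optimal value by $\OPT$.

Distances are rational numbers given in the input. Geometric distances may be irrational, but rounding them up to multiples of a small $\delta$ preserves the triangle inequality. This changes the guarantees by a factor as close to $1$ as we like. For MINMAXERROR even this loss is avoided, because our algorithm only compares distances.

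Suppose that each target $t$ has a set $E_t$ of pairs in $C_t$, and that each $e\in E_t$ has a rational cost $w_t(e)$. The linear program that we round is
\begin{equation}
\label{eq:lp}
\min \sum_{t}\sum_{e\in E_t} w_t(e)x_{t,e}
\quad\mbox{subject to}\quad
\sum_{e\in E_t}x_{t,e}=1\ \ (t\in T),\quad
\sum_t\sum_{e\in E_t:\,c\in e}x_{t,e}\le 1\ \ (c\in C),\quad x\ge0.
\end{equation}

Section~\ref{sec:ratios} uses two known facts. The first is the rearrangement inequality, applied to this problem by Isler et al.~\cite{ikst05}.

\begin{lemma}
\label{lem:sort}
Given positive numbers $Z_1\le\cdots\le Z_n$ and $n$ positive lengths, the sum $\sum_t Z_t/\lambda_t$ is smallest when the lengths are numbered so that $\lambda_1\le\cdots\le\lambda_n$.
\end{lemma}

The second is the exact matching algorithm of Mulmuley, Vazirani and Vazirani~\cite{mvv87}, in its standard form for weights written in unary.

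\begin{lemma}
\label{lem:mvv}
Given a graph with edge weights in $\{0,\ldots,W\}$ and an integer $w$, a randomized algorithm finds a perfect matching of weight exactly $w$ with probability at least $1/2$, if there is one. Its running time is polynomial in $W$ and the size of the graph.
\end{lemma}

\section{Minimizing the Sum and the Maximum of Errors}
\label{sec:main}

We begin with the lemma that takes the place of the left and right halves of the line. It is an approximate analogue of the exchange axiom for valuated matroids of rank two~\cite{dw92}.

\begin{lemma}
\label{lem:exchange}
Let $e$ and $f$ be two pairs, not necessarily disjoint or distinct, in a space with pseudometric $d$. We can write $e=\{a,a'\}$ and $f=\{b,b'\}$ so that
\[ d(a,b')\ge d(e)/2 \qquad\mbox{and}\qquad d(b,a')\ge d(f)/2. \]
\end{lemma}

\begin{proof}
Choose $a'\in e$ and $b'\in f$ with $d(a',b')$ as small as possible. Then
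\[ d(e)\le d(a,b')+d(b',a')\le 2d(a,b') \qquad\mbox{and}\qquad d(f)\le d(b,a')+d(a',b')\le 2d(b,a'). \qedhere \]
\end{proof}

So $a$ is at distance at least $d(e)/2$ from \emph{both} $a'$ and $b'$, and $b$ is at distance at least $d(f)/2$ from both. A target that receives one of $a,b$ and one of $a',b'$ has a guarantee that depends only on the first choice.

\paragraph{The Algorithm.}
Assume that (\ref{eq:lp}) is feasible. The algorithm maintains a set of remaining cameras, a set of \textit{open} targets, and a set of \textit{slots}. An open target $t$ asks for one pair from $E_t$. A slot asks for one camera. It has a list of \textit{options}, each consisting of a camera and a cost, and two options may name the same camera.

The \textit{current program} has a nonnegative variable for each pair of each open target and for each option of each slot. It minimizes total cost subject to three kinds of equations:
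\begin{itemize}
\item the variables of each open target sum to $1$;
\item the variables of each slot sum to $1$;
\item for each remaining camera, the variables whose pair or option uses it sum to $1$.
\end{itemize}
At the start all targets are open. There are also $m-2n$ \textit{idle} slots, which collect the unused cameras. Each idle slot has every camera as an option of cost $0$.

\begin{algorithm}[ht]
\caption{}
\label{alg:round}
\begin{algorithmic}[1]
\WHILE{there is an open target or a slot}
\STATE Compute an optimal vertex of the current program.
\IF{some slot has exactly one option with a positive value}
\STATE \textit{Fill} the slot with this option. Delete the slot, the camera of the option, and all pairs and options that use this camera.
\ELSE
\STATE Choose an open target $t$ with at most two pairs of positive value. Call them $e$ and $f$, with $e=f$ if there is only one.
\STATE Write $e=\{a,a'\}$ and $f=\{b,b'\}$ as in Lemma~\ref{lem:exchange}, applied to $d_t$.
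\STATE \textit{Split} $t$: replace it by two slots. The first has the options $a$, of cost $w_t(e)$, and $b$, of cost $w_t(f)$. The second has the options $a'$ and $b'$, both of cost $0$.
\ENDIF
\ENDWHILE
\STATE For each target $t$, let $P_t$ consist of the cameras that filled its two slots.
\end{algorithmic}
\end{algorithm}

The next two lemmas show that Algorithm~\ref{alg:round} is well defined.

\begin{lemma}
\label{lem:count}
Suppose that there is an open target or a slot. At any vertex of the current program, some slot has exactly one positive variable, or some open target has at most two.
\end{lemma}

\begin{proof}
Let there be $u$ open targets and $s$ slots. The number of remaining cameras is $2u+s$, since this holds at the start and is preserved by filling and by splitting. The program therefore has $3u+2s$ equations. They are linearly dependent: the sum of the camera equations equals twice the sum of the target equations plus the sum of the slot equations. Hence a vertex has at most $3u+2s-1$ positive variables. Every slot has at least one. If every slot had at least two and every open target at least three, there would be at least $3u+2s$.
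\end{proof}

\begin{lemma}
\label{lem:invariant}
Let $W$ be the optimal value of (\ref{eq:lp}). At all times the current program is feasible, and its optimal value plus the cost of the options already used to fill slots is at most $W$.
\end{lemma}

\begin{proof}
In an optimal solution of (\ref{eq:lp}), the slacks of the camera constraints add up to $m-2n$. Sharing the slack of each camera equally among the idle slots, if there are any, gives a solution of the first program with cost $W$.

When a slot is filled, the chosen option has value $1$, so every other variable that uses its camera has value $0$. The surviving variables satisfy the new program, and their cost has gone down by the cost of the option.

When $t$ is split, let $p$ be the value of $e$. If $f\ne e$ then $f$ has value $1-p$, and otherwise $p=1$. Give the options $a$ and $a'$ the value $p$, and give the options $b$ and $b'$ the value $1-p$. The equations of the two new slots hold. The load on each camera and the total cost are unchanged.
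\end{proof}

\paragraph{Running Time.}
There are $n$ splits and $m$ fills. Each requires an optimal vertex of a linear program with $O(nm^2)$ variables, a $0/1$ constraint matrix, and costs taken from the input. The algorithm therefore runs in polynomial time.

\paragraph{Approximation Factor.}
All our guarantees come from the following statement.

\begin{lemma}
\label{lem:round}
If (\ref{eq:lp}) is feasible with optimal value $W$, then Algorithm~\ref{alg:round} returns a feasible solution $P$ for which there are pairs $e_t\in E_t$ satisfying
\[ d_t(P_t)\ge d_t(e_t)/2\quad\mbox{for every } t, \qquad\mbox{and}\qquad \sum_t w_t(e_t)\le W. \]
\end{lemma}

\begin{proof}
A camera is deleted as soon as it fills a slot, so the sets $P_t$ are disjoint pairs. The options in the slots of $t$ come from pairs in $E_t$, so $P_t\subseteq C_t$.

Let $e$ and $f$ be the pairs used when $t$ was split. Put $e_t=e$ if the first slot of $t$ was filled with the option $a$, and $e_t=f$ if it was filled with the option $b$. In the first case $P_t$ is $\{a,a'\}$ or $\{a,b'\}$, and in the second it is $\{b,b'\}$ or $\{b,a'\}$. Lemma~\ref{lem:exchange} gives $d_t(P_t)\ge d_t(e_t)/2$ in all four cases. The options used to fill slots have total cost $\sum_t w_t(e_t)$, which is at most $W$ by Lemma~\ref{lem:invariant}.
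\end{proof}

Fix an integer $p\ge1$, and consider minimizing the $\ell_p$ norm of the vector of errors. Let $E_t$ consist of all pairs in $C_t$ with $d_t(e)>0$, and put $w_t(e)=d_t(e)^{-p}$. An optimal solution is feasible for (\ref{eq:lp}), so $W\le\OPT^p$. By Lemma~\ref{lem:round},
\[ \sum_t d_t(P_t)^{-p}\le 2^p\sum_t w_t(e_t)\le (2\,\OPT)^p. \]
The case $p=1$ is MINSUMOFERRORS.

Next suppose that each target has a requirement $r_t$. Let $E_t$ consist of the pairs in $C_t$ with $d_t(e)\ge r_t$, and let all costs be $0$. If (\ref{eq:lp}) is infeasible, then no solution meets all the requirements. Otherwise Lemma~\ref{lem:round} gives $d_t(P_t)\ge r_t/2$ for every $t$. For MINMAXERROR we use a common requirement $r$, namely the largest distance in the input for which (\ref{eq:lp}) is feasible. Then $r\ge1/\OPT$, so every error is at most $2\,\OPT$. We have proved the following.

\begin{theorem}
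\label{thm:main}
Let each target $t$ have an arbitrary set $C_t$ of cameras that see it and an arbitrary rational pseudometric $d_t$ on $C_t$. There are deterministic polynomial time $2$-approximation algorithms for MINSUMOFERRORS, for MINMAXERROR, and for minimizing the $\ell_p$ norm of the errors for any fixed integer $p\ge1$. Moreover, given numbers $r_t$, one can in polynomial time either find a solution with $d_t(P_t)\ge r_t/2$ for all $t$, or conclude that no solution has $d_t(P_t)\ge r_t$ for all $t$.
\end{theorem}

\section{Minimizing the Sum of Ratios}
\label{sec:ratios}

In this section there are $2n$ cameras, they are distinct points of a space with metric $d$, and each of them sees every target. The targets are numbered $1,\ldots,n$ so that $0<Z_1\le\cdots\le Z_n$, and we minimize $\sum_t Z_t/d(P_t)$. Let $d_{\min}$ and $d_{\max}$ be the least and the greatest distance between distinct cameras. Given $0<\eps<1/2$, put $q=\lceil 12/\eps\rceil$ and $Q=q^q$.

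As in \cite{gkkv09}, we group the cameras by the order of magnitude of their distance from a center. In a general metric a group cannot be covered by a few small buckets, so we handle each group by exact matching. We then combine the groups by a dynamic program that moves from small scales to large ones, as is done in scheduling on uniform machines~\cite{hs88}.

A \textit{frame} consists of a camera $o$ and an integer power $R_0$ of $q$ with $8d_{\min}/Q\le R_0<8d_{\max}$. Given a frame, put $R_j=R_0Q^j$, and call $|c|=d(o,c)$ the \textit{norm} of camera $c$. The \textit{rings} are
\[ A_1=\{c: |c|<R_1\},\qquad A_j=\{c: R_{j-1}\le|c|<R_j\}\quad(j\ge2). \]
A camera of $A_j$ is \textit{deep} if its norm is at most $R_j/2$. In a pair $e=\{c,c'\}$ with $|c'|\le|c|$, we call $c$ the outer camera and $c'$ the inner camera, and we say that $e$ belongs to the ring $A_j$ that contains $c$. Two types of pairs are \textit{admissible}, and each has a \textit{nominal length} $\lambda(e)$.
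\begin{enumerate}
\item[(i)] Both cameras lie in $A_j$ and $d(e)\ge R_{j-1}/16$. Then $\lambda(e)=\min\{d(e),\,R_j/2\}$.
\item[(ii)] The camera $c'$ is a deep camera of an earlier ring. Then $\lambda(e)=\min\{|c|-R_{j-1}/2,\,R_j/2\}$. We call $c$ a \textit{leader} and $c'$ a \textit{follower}.
\end{enumerate}
In type (ii) we have $|c'|\le R_{j-1}/2$. Hence in both types
\[ \lambda(e)\le d(e)\qquad\mbox{and}\qquad R_{j-1}/16\le\lambda(e)\le R_j/2. \]
Round $\lambda(e)$ down to a number of the form $(1+1/q)^iR_{j-1}/16$ with $i$ an integer, and call $i$ the \textit{class} of $e$. The classes lie in $\{0,\ldots,K-1\}$ for some $K=O(q^2\log q)$. The class of a pair of type (ii) depends only on its leader, so we can speak of the class of a leader.

\paragraph{The Algorithm.}
We try every frame. Fix one, and let $A_J$ be its last nonempty ring. A \textit{plan} for $A_j$ partitions $A_j$ into pairs of type (i), cameras designated as leaders, and deep cameras designated as followers. A plan for $A_1$ has no leaders. The \textit{profile} of a plan is $(\ell,f,\nu_0,\ldots,\nu_{K-1})$, where $\ell$ counts the leaders, $f$ counts the followers, and $\nu_i$ counts the pairs and leaders of class $i$.

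To find a plan with a given profile, form a graph on $A_j$ whose edges are the pairs of type (i). Add $\ell$ vertices joined to all cameras of $A_j$, and $f$ vertices joined to the deep ones. An edge that represents a pair or a leader of class $i$ gets weight $(2n+1)^i$, and an edge that represents a follower gets weight $0$. A matching has at most $2n$ edges, so its weight determines the number of edges of each class. The plans with the given profile therefore correspond to the perfect matchings of weight $\sum_i\nu_i(2n+1)^i$. We use Lemma~\ref{lem:mvv} to look for a plan for every ring and every profile with entries at most $2n$.

Now form a directed acyclic graph with nodes $(j,k)$, for $0\le j\le J$ and $0\le k\le n$. The node $(j,k)$ means that the pairs and leaders of the first $j$ rings serve the first $k$ targets. In that case the number of followers still waiting for a leader is
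\[ \sigma(j,k)=|A_1|+\cdots+|A_j|-2k. \]
Each plan found for $A_j$ with $\ell\le\sigma(j-1,k)$ gives an arc from $(j-1,k)$ to $(j,k')$, where $k'=k+\sum_i\nu_i$. Assign the pairs and leaders of the plan, in order of nondecreasing class, to the targets $k+1,\ldots,k'$. The cost of the arc is the sum over these targets of depth divided by rounded nominal length.

We compute a cheapest path from $(0,0)$ to $(J,n)$, if there is one. Following the path, we give each leader any waiting follower from an earlier ring, which is possible because $\ell\le\sigma(j-1,k)$. The result is a feasible solution. Since $\lambda(e)\le d(e)$, it costs no more than the path. We return the best solution over all frames.

\paragraph{Running Time.}
There are $O(n(q+\log(d_{\max}/d_{\min})))$ frames. Each has $O(1+\log(d_{\max}/d_{\min}))$ rings, and each ring has at most $(2n+1)^{K+2}$ profiles. The matching weights are at most $(2n+1)^K$. We repeat each use of Lemma~\ref{lem:mvv} a number of times logarithmic in the total number of uses, so that with probability at least $3/4$ no achievable profile is missed. The total time is $(2n)^{O(\eps^{-2}\log(1/\eps))}$ times a polynomial in the length of the input.

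\paragraph{Approximation Ratio.}
Call a solution \textit{conforming} if all its pairs are admissible and the index of the ring of $P_t$ is nondecreasing in $t$. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem:structure}
For some frame there is a conforming solution $P$ with $\sum_t Z_t/\lambda(P_t)\le(1+10/q)\OPT$.
\end{lemma}

This solution defines a plan for each ring. Its leaders have distinct followers in earlier rings, so the profiles of these plans define a path from $(0,0)$ to $(J,n)$, provided that no profile was missed. Rounding the nominal lengths loses a factor of at most $1+1/q$. By Lemma~\ref{lem:sort}, ordering by class within a ring loses nothing. The path therefore costs at most
\[ (1+1/q)(1+10/q)\OPT\le(1+12/q)\OPT\le(1+\eps)\OPT. \]

\begin{theorem}
\label{thm:ptas}
Consider MINSUMOFRATIOS with $2n$ cameras at distinct points of an arbitrary metric space, each camera seeing every target. For every fixed $0<\eps<1/2$, a randomized polynomial time algorithm returns, with probability at least $3/4$, a solution of cost at most $(1+\eps)\OPT$.
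\end{theorem}

\section{Hardness of Approximation}
\label{sec:hard}

\paragraph{Obstacles.}
In a planar instance with obstacles, $C_t$ consists of the cameras $c$ for which the segment $tc$ meets no obstacle. Our reduction is a geometric version of one by Lenstra, Shmoys and Tardos~\cite{lst90}, which Bez\'akov\'a and Dani~\cite{bd05} adapted to fair allocation.

An instance of $3$-dimensional matching has three disjoint sets $U,V,W$ of size $k$ and a family of $n$ triples in $U\times V\times W$. Petrank~\cite{p94} proved that there are constants $B$ and $\gamma>0$ for which the following task is NP-hard. Given an instance in which each element lies in at most $B$ triples, distinguish the case in which there are $k$ disjoint triples from the case in which there are at most $(1-\gamma)k$. We may assume that every $u\in U$ lies in $\deg(u)\ge1$ triples.

Create a target for each triple. Create the following $2n$ cameras, each with an \textit{ideal position} on the $x$-axis:
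\begin{itemize}
\item a camera at $-1$ for each $v\in V$, and a camera at $1$ for each $w\in W$;
\item $\deg(u)-1$ \textit{spare} cameras at $2$ for each $u\in U$, which makes $n-k$ spares in all;
\item $n-k$ \textit{filler} cameras at $0$.
\end{itemize}
The target $(u,v,w)$ is to see exactly $v$, $w$, the spares of $u$, and all the fillers.

Place the cameras at distinct points of the axis within $\delta$ of their ideal positions. Place the targets at distinct points $(x,H)$ with $|x|\le\delta$. Two different segments from targets to cameras share at most one point. So we can block each unwanted segment by a point obstacle that lies on no other segment. For any constant $\eta>0$ we can choose $\delta$ and $H$ so that, under each of the three measures, $H\,d_t(c,c')$ is within $\eta$ of the \textit{ideal baseline}, the distance between the ideal positions of $c$ and $c'$.

If there are $k$ disjoint triples, give each of them its cameras $v$ and $w$, and give every other target a spare and a filler. Then all ideal baselines equal $2$.

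Suppose instead that there are at most $(1-\gamma)k$ disjoint triples, and consider any feasible solution. Call a target \textit{poor} if its ideal baseline is at most $1$, and let $\beta$ be the number of poor targets. A target $(u,v,w)$ that has no spare either has the pair $\{v,w\}$ or is poor. For each $u$, choose a triple containing $u$ that has no spare. The chosen triples that are not poor are disjoint, so $\beta\ge\gamma k>0$. As $\eta\to0$, the gap between the largest errors in the two cases therefore tends to a factor of at least $2$.

For the sum, let $g$ be the number of targets that have their pair $\{v,w\}$. At least $k$ targets have no spare, so $\beta\ge k-g$. The only ideal baseline above $2$ is $3$, and it needs a spare and a camera of $V$. It thus occurs at most $k-g\le\beta$ times. Up to a factor $1-O(\eta)$, the total error divided by $H$ is at least
\[ \frac n2+\frac\beta2-\frac\beta6\ \ge\ \frac n2+\frac{\gamma k}{3}\ \ge\ \frac n2\Big(1+\frac{2\gamma}{3B}\Big), \]
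where we used $n\le Bk$. In the first case it was at most $(1+O(\eta))n/2$.

\begin{theorem}
\label{thm:hard}
Consider planar instances with point obstacles, under any one of the aspect ratio, angle and sine measures. For every $\eps>0$ it is NP-hard to approximate MINMAXERROR within $2-\eps$. For some $\eps_0>0$ it is NP-hard to approximate MINSUMOFERRORS within $1+\eps_0$. Both statements hold even if the cameras are collinear.
\end{theorem}

\paragraph{Bearing Sensors.}
Now let the error be $F(t,c,c')=|tc|\,|tc'|/\sin\theta$. Suppose that the distances from each target $t$ to the cameras that see it lie in an interval $[\rho_t,\Delta\rho_t]$. Then $F$ is within a factor $\Delta^2$ of the metric measure $\rho_t^2/\sin\theta$, so Theorem~\ref{thm:main} gives an $O(\Delta^2)$-approximation. We show that some dependence on $\Delta$ is unavoidable.

We reduce from Numerical Matching with Target Sums, which is strongly NP-complete~\cite{gj79}. Its input consists of positive integers $a_i,b_j,z_k$, for $1\le i,j,k\le n$, written in unary. We may assume that $\sum a_i+\sum b_j=\sum z_k$. The question is whether the numbers can be partitioned into $n$ triples with $a_i+b_j=z_k$.

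Let $S$ be the largest input number, and let $N\ge2$ be an integer. Create a \textit{near} camera with exponent $a_i$ for each $i$, a \textit{far} camera with exponent $2b_j+S$ for each $j$, and a target with exponent $2(S-z_k)$ for each $k$. A point with exponent $\alpha$ is placed at $(-\xi N^\alpha,0)$ if it is a near camera, at $(\xi N^\alpha,0)$ if it is a far camera, and at $(0,N^{-\alpha}/\xi)$ if it is a target. Here $\xi\in[1,2)$ is chosen separately for each point so that the points are distinct.

Consider a target at height $h$ and two cameras at distances $x\le y$ from the origin. Then $h\le1\le x$. Computing the area of the triangle in two ways gives $F=|tc|^2|tc'|^2/(h\,|cc'|)$. Hence $F\ge x^2y/(2h)$ always, and $F\le4x^2y/h$ when the cameras are on opposite sides of the origin. Define the exponent $E$ of the triple to be twice the smaller camera exponent, plus the larger one, plus the exponent of the target. We obtain
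\[ F\ge N^E/2\ \mbox{ for every pair},\qquad F\le64N^E\ \mbox{ for a near and a far camera}. \]
For a near and a far camera, $E=3S+2(a_i+b_j-z_k)$. So if the answer is yes, some solution has total error at most $64nN^{3S}$.

In any solution, the sum of the $n$ values of $E$ is the sum of the exponents of all points plus the sum of the smaller camera exponents of the $n$ pairs. Every near exponent is less than every far exponent. The sum is therefore at least $3Sn$, with equality only if each pair has one near and one far camera. If all values of $E$ were at most $3S$, they would all equal $3S$, and the answer would be yes. So if the answer is no, every solution has a target with error at least $N^{3S+1}/2$. Taking $N=256\,n\,2^{n^\kappa}$ makes the gap larger than $2^{n^\kappa}$, and all coordinates have polynomially many bits.

\begin{theorem}
\label{thm:bearing}
For every fixed integer $\kappa\ge1$, it is NP-hard to approximate the minimum sum, or the minimum largest value, of the errors $|tc|\,|tc'|/\sin\theta$ within a factor $2^{n^\kappa}$. This holds in the plane for collinear cameras without obstacles, with rational coordinates written in binary.
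\end{theorem}

\appendix

\section{Proof of Lemma \ref{lem:structure}}

We start from an optimal solution $P^*$ and modify it until all its pairs are admissible.

\paragraph{Fixing the center.}
Let $\{o,o'\}$ be a shortest pair of $P^*$, and measure norms from $o$. The \textit{height} $h(e)$ of a pair is the norm of its outer camera. We claim that every pair $e$ of $P^*$ satisfies
\begin{equation}
\label{eq:height}
h(e)/2\le d(e)\le 2h(e).
\end{equation}
The upper bound is the triangle inequality. For the lower bound, suppose that $e=\{c,c'\}$ has $|c|>2d(e)$. Then $e\ne\{o,o'\}$. Since $d(o,o')\le d(e)$, both $d(c,o')$ and $d(c',o)$ exceed $d(e)$. Replacing $e$ and $\{o,o'\}$ by $\{c,o'\}$ and $\{c',o\}$ would then lower the errors of both their targets, a contradiction. Write $b_t=d(P^*_t)$ and $h_t=h(P^*_t)$.

\paragraph{Fixing the boundaries.}
We use the shifting technique~\cite{hm85}. For $s\in\{0,\ldots,q-1\}$, consider the numbers $R_j=q^{s+jq}$ for all integers $j$. Call $t$ \textit{exposed} if $R_j/q\le h_t<qR_j$ for some $j$. Each target is exposed for exactly two values of $s$. We fix an $s$ for which the exposed targets contribute at most $(2/q)\OPT$ to the cost of $P^*$.

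\paragraph{Exchanging cameras.}
We go through the indices $j$ in decreasing order, starting from one with $R_j/8\ge d_{\max}$. In step $j$, a current pair is \textit{bad} if its outer camera has norm at least $R_j$ and its inner camera has norm in $(R_j/2,R_j)$. A current pair is a \textit{donor} if its height is at most $R_j/8$. Match as many bad pairs as possible with distinct donors. When a bad pair $\{c,c'\}$ with outer camera $c$ is matched with a donor $\{g,g'\}$, give $\{c,g\}$ to the target of the bad pair and $\{c',g'\}$ to the target of the donor. If no donor is left, stop. Otherwise no bad pair is left, and we continue with step $j-1$.

Every pair has height at least $d_{\min}$, so the process stops. Renumber the $R_j$ so that the last step is step $0$, and let $P$ be the final solution. In a step with $R_j/8\ge d_{\max}$ all pairs are donors and none is bad, so such a step is not the last. Hence $R_0<8d_{\max}$, and step $1$ took place. A donor was left after step $1$, so $R_1/8\ge d_{\min}$. Thus $(o,R_0)$ is a frame.

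\paragraph{All pairs are admissible.}
A pair created in step $j$ has height greater than $R_j/2$, and its inner camera has norm at most $R_j/8$. It therefore satisfies (\ref{eq:height}), it is never a donor afterwards, and it is not bad with respect to any index $j'\ge j$. It follows that $P$ has no pair that is bad with respect to an index $j\ge1$. So whenever the cameras of a pair of $P$ lie in different rings, the inner one is deep, and the pair is of type (ii).

No donor was left after step $0$, so all pairs of $P$ have height greater than $R_0/8$. By (\ref{eq:height}), a pair inside $A_1$ has length at least $R_0/16$, and a pair inside $A_j$ with $j\ge2$ has length at least $R_{j-1}/2$. These pairs are of type (i). We also see that, for every $j\ge1$,
\begin{equation}
\label{eq:order}
\mbox{the pairs of $P$ in ring $A_j$ have $\lambda\le R_j/2$, and those in later rings have $\lambda\ge R_j/2$.}
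\end{equation}

\paragraph{Comparing lengths.}
First suppose that the pair of $t$ was used as a donor, say in step $j$. At that time it was still $P^*_t$, so $b_t\le R_j/4$. From then on $t$ keeps an outer camera of norm in $(R_j/2,R_j)$, and its inner camera has norm at most $R_j/8$. As $R_{j-1}/2\le R_j/8$, either type of pair gives $\lambda(P_t)\ge3R_j/8\ge b_t$.

Every other target $t$ keeps its outer camera, which has norm $h_t$ and lies in some ring $A_j$. Write $\lambda(P_t)=\min\{\lambda',R_j/2\}$, where $\lambda'$ is the first term in the definition of nominal length. We compare $b_t$ with the two terms separately.

For the second term, $b_t\le2h_t<4\cdot R_j/2$. If $t$ is not exposed, then $h_t<R_j/q$, and so $b_t\le R_j/2$.

For the first term, if the pair of $t$ was never changed and is of type (i), then $\lambda'=b_t$. Otherwise $P^*_t$ is of type (ii) or was exchanged as a bad pair. Let $R$ be the largest of the numbers $R_i$ that is at most $h_t$. In both cases the inner camera of $P^*_t$ has norm less than $R$, so $b_t\le h_t+R$. If $P_t$ is of type (ii), then $\lambda'=h_t-R/2$. If it is of type (i), then its inner camera came from a donor and has norm at most $R/8$, so $\lambda'\ge h_t-R/2$ again. Therefore
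\[ \frac{b_t}{\lambda'}\le\frac{h_t+R}{h_t-R/2}. \]
This is at most $4$, because $h_t\ge R$. If $t$ is not exposed, then $h_t\ge qR$ and it is at most $1+2/q$.

Altogether $b_t/\lambda(P_t)$ is at most $4$ for exposed targets and at most $1+2/q$ for the rest. Hence
\[ \sum_t \frac{Z_t}{\lambda(P_t)}\le\Big(1+\frac2q\Big)\OPT+4\cdot\frac2q\,\OPT=\Big(1+\frac{10}q\Big)\OPT. \]
Finally, reassign the pairs of $P$ to the targets in order of nondecreasing nominal length, breaking ties by ring. By Lemma~\ref{lem:sort} the sum does not increase, and by (\ref{eq:order}) the resulting solution is conforming. \qed

\end{document}
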